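# Frequent Pattern Mining in β-Acyclic Hypergraphs and Relational Structures of Unbounded Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the frequent substructures of β-acyclic relational structures can be listed with polynomial delay, with no bound on arity, degree, or tree-width. The same holds for β-acyclic hypergraphs in which no label is repeated within a hyperedge. Both statements are sharp under standard complexity assumptions: there is no output-polynomial algorithm if β-acyclicity is relaxed to α-acyclicity, or if a label may occur twice in a hyperedge. For arbitrarily labeled β-acyclic hypergraphs of rank $r$, we obtain delay $r^{O(r)}$ times a polynomial of fixed degree, and this dependence on $r$ is optimal under the Exponential Time Hypothesis. The positive results come from a single level-wise algorithm, which spends amortized polynomial time on frequency tests that are individually NP-hard.

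## 1 Introduction

Frequent itemsets can be listed efficiently by level-wise search [1], whereas frequent connected subgraphs cannot be listed in output-polynomial time unless P = NP [15]. Between these two cases, the usual way to obtain tractability is to make the transactions resemble trees. Horváth and Ramon [16] achieved incremental polynomial time for graphs of bounded tree-width, although pattern matching is NP-complete there. Polynomial delay has been obtained for narrower problems in which matching is polynomial (see, e.g., [21]).

Bounded tree-width excludes every large hyperedge and every relation of large arity. For such data, the natural counterpart of a tree is an *acyclic* hypergraph [12]. When Horváth, Bringmann, and De Raedt [15] introduced frequent hypergraph mining, they therefore considered β-acyclicity, the hereditary form of acyclicity. They proved that a single frequency test is NP-hard already for 3-uniform β-acyclic hypergraphs, and they noted that a large hyperedge can be attached to a pattern in exponentially many ways. They left the complexity of mining β-acyclic transactions undetermined, and asked for tractable mining problems for both hypergraphs and relational structures.

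In this paper we determine this complexity for both kinds of data.

- Frequent substructures of β-acyclic relational structures of arbitrary arity can be listed with **polynomial delay**. So can frequent subhypergraphs of β-acyclic hypergraphs that repeat no label within a hyperedge (Corollary 10).
- Output-polynomial time is impossible for α-acyclic relational structures and for arbitrarily labeled β-acyclic hypergraphs, unless P = NP. Unless FPT = W[1], it is already impossible when a label may occur twice in a hyperedge (Proposition 1 and Theorem 2).
- For β-acyclic hypergraphs of rank $r$, repeated labels cost a factor of $2^{O(r\log r)}$. Under the Exponential Time Hypothesis (ETH), this cannot be improved.

The incidence graphs of β-acyclic hypergraphs have unbounded clique-width, and even unbounded mim-width [5], so dynamic programming over the usual graph decompositions does not apply. We use decompositions that adapt to the hyperedges occupied by an embedding. These also exist for bounded mim-width. As a by-product, the bound of [16] improves to polynomial delay.

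Several ingredients come from earlier work. Reusing the matching data of smaller frequent patterns is the central idea of [16]. Our decompositions are modeled on Capelli's compilation of β-acyclic formulas [7] and on the point decompositions of Carbonnel, Romero, and Živný [9], which unify β-acyclicity and mim-width for Max-CSP. To combine partial embeddings, we use ranked and trimmed Möbius inversion [2,3], together with the double counting of Kelly's lemma [17]. The main new step is to show that, even for unbounded rank, all the work can be charged to frequent patterns at polynomial cost per pattern.

Section 2 fixes the notation and Section 3 defines the mining problem. Section 4 contains the lower bounds, the algorithm, and the tractable cases. Section 5 concludes.

## 2 Notions and Notations

**Structures.** An *atom* $a$ consists of a label, a finite nonempty vertex set $V(a)$, and a nonempty set of *orderings*. An ordering is a sequence listing each vertex of $V(a)$ once. A *structure* $G$ is a finite set of atoms, and its subsets are its *substructures*. We write $V(G)=\bigcup_{a\in G}V(a)$, and $\|G\|$ for the total length of its labels and orderings. A set $S$ of atoms *covers* $X$ if $X\subseteq V(S)$. We abbreviate $G\cup\{a\}$ and $G\setminus\{a\}$ by $G+a$ and $G-a$.

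**Embeddings.** An injective map on vertices acts on an atom by renaming its vertices and keeping its label. An *embedding* of $H$ into $G$ is an injection $\varphi:V(H)\to V(G)$ with $\varphi(b)\in G$ for all $b\in H$. If one exists, we write $H\preccurlyeq G$. It is an *isomorphism* if $\varphi(H)=G$.

A *local map* from $G$ to $H$ sends an ordering of an atom of $G$, position by position, to an equally long ordering of an atom of $H$. There are at most $\|G\|\cdot\|H\|$ local maps. If $\varphi$ embeds $H$ into $G$ and $b\in H$, then the restriction of $\varphi^{-1}$ to $V(\varphi(b))$ is a local map.

**Relational Structures and Hypergraphs.** A fact $Q(x_1,\dots,x_r)$ is represented by an atom with a single ordering, which lists the distinct arguments in order of first occurrence. Its label records $Q$ and the equalities among the arguments. Embeddings are then the injective homomorphisms, that is, the (not necessarily induced) substructure isomorphisms.

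A hyperedge $E$ of a vertex-labeled hypergraph is represented by an atom whose label is the multiset of labels in $E$. Its orderings are all those that list these labels in nondecreasing order. There are $s(E)=\prod_\ell m_\ell!$ of them, where $m_\ell$ is the multiplicity of label $\ell$ in $E$. Embeddings are then the subhypergraph isomorphisms of [15]. The *rank* of a hypergraph is the largest size of a hyperedge.

**Components.** Given a vertex set $X$, call two atoms adjacent if they share a vertex outside $X$. The resulting connected classes are the *$X$-components* of the structure. Distinct $X$-components share only vertices of $X$, and an atom contained in $X$ is a component by itself. A structure is *connected* if it has exactly one $\emptyset$-component.

**Acyclicity.** A hypergraph is *α-acyclic* if it can be erased by repeatedly deleting a vertex that lies in at most one edge, or an edge that is empty or contained in another. It is *β-acyclic* if all its subhypergraphs are α-acyclic. Equivalently [4,12], it has no *β-cycle*. A β-cycle consists of distinct edges $E_1,\dots,E_m$ and distinct vertices $v_1,\dots,v_m$, with $m\ge3$, such that $v_i$ lies in $E_i$ and $E_{i+1}$ (indices modulo $m$) and in no other $E_j$. These notions apply to a structure through the edges $V(a)$.

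## 3 Frequent Structure Mining

**The Frequent Substructure Mining Problem:** *Given* a list $\mathcal D$ of structures, called *transactions*, and an integer $t>0$, *list* one representative of each isomorphism class of connected structures that embed into at least $t$ transactions.

Every frequent pattern is isomorphic to a substructure of a transaction. The representations above therefore give exactly the mining problems for relational structures and for hypergraphs. Our positive results also hold without the connectivity requirement.

Let $n\ge2$ be the size of the input and $N$ the number of frequent patterns. An algorithm is *output-polynomial* if it runs in time $(n+N)^{O(1)}$. It has *polynomial delay* if the time before the first output, between consecutive outputs, and after the last output is $n^{O(1)}$. In statements about hypergraphs, $n$ refers to their ordinary encoding, without orderings.

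The Hamiltonian path argument of [15] shows why acyclicity has to be hereditary.

**Proposition 1.** *Unless P = NP, frequent substructures of α-acyclic relational structures cannot be listed in output-polynomial time.*

*Proof.* Given a graph on $\nu\ge2$ vertices, let $G$ contain the facts $E(u,v)$ and $E(v,u)$ for each edge $uv$, and one $Q$-fact containing all vertices. Let $H$ be a directed path of $\nu-1$ $E$-facts. Both structures are α-acyclic. For $\mathcal D=(G,H)$ and $t=2$ there are fewer than $\nu$ frequent patterns. One of them has $\nu-1$ atoms if and only if the graph has a Hamiltonian path. □

## 4 Frequent Substructure Mining in Acyclic Transactions

We first show that repeated labels make β-acyclic hypergraphs intractable. We then give an algorithm whose delay is polynomial once the orderings are listed explicitly.

### 4.1 Negative Results

We reduce from two problems. *Exact Cover by 3-Sets* is NP-complete [13]. In *Multicolored Clique*, a graph has $\kappa\ge2$ classes of $\nu$ vertices each, and one seeks a clique meeting every class. This problem is W[1]-hard with parameter $\kappa$ [11]. Under ETH, there is no constant $d$ such that it is solvable in time $O(\nu^d)$ for every fixed $\kappa$ [10,11].

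**Theorem 2.** *Consider frequent subhypergraph mining for two β-acyclic transactions and $t=2$.*

*(a) Unless P = NP, there is no output-polynomial algorithm, even with four labels.*

*(b) Unless FPT = W[1], there is no output-polynomial algorithm, even if no label occurs more than twice in a hyperedge.*

*(c) Under ETH, there is no algorithm with running time $2^{o(r\log r)}(n+N)^{O(1)}$, where $r$ is the rank.*

*Proof.* All three reductions use one construction. Let $V$ be a linearly ordered set of labeled vertices, and let $l\ge2$. Let $\mathcal T$ be a nonempty set of $l$-tuples of nonempty intervals of $V$. For each $\tau=(I_1,\dots,I_l)\in\mathcal T$, introduce new vertices $p_{\tau,1},\dots,p_{\tau,l}$ with labels $1,\dots,l$, where these labels are not used on $V$. Add the *large* edge $V\cup\{p_{\tau,1},\dots,p_{\tau,l}\}$ and the $l$ *small* edges $I_i\cup\{p_{\tau,i}\}$. Call the resulting connected hypergraph $K(\mathcal T)$.

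This hypergraph is β-acyclic. Consecutive edges of a β-cycle are incomparable, whereas the two edges containing $p_{\tau,i}$ are nested. Thus all vertices of a β-cycle would lie in $V$. Each edge of the cycle contains exactly two of these vertices, so all its edges would be small. The two edges through the leftmost cycle vertex would then both contain the second leftmost one, which is impossible.

For two such sets $\mathcal T'$ and $\mathcal T$, we claim:

(∗) $K(\mathcal T')\preccurlyeq K(\mathcal T)$ if and only if some label-preserving permutation of $V$ maps every tuple of $\mathcal T'$ to a tuple of $\mathcal T$.

Such a permutation clearly extends to an embedding. Conversely, an embedding permutes $V$ and maps large edges to large edges. For each $\tau'\in\mathcal T'$ there is therefore a $\tau\in\mathcal T$ with $p_{\tau',i}\mapsto p_{\tau,i}$ for all $i$. The small edges then force $\tau'\mapsto\tau$.

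Take $\mathcal D=(K(\mathcal T'),K(\mathcal T))$. The embedding in (∗) exists exactly when some frequent pattern has as many edges as $K(\mathcal T')$. Moreover, $N$ is at most the number of nonisomorphic subhypergraphs of $K(\mathcal T')$.

(a) Let $V$ be the ground set of an exact cover instance, with $|V|=3m$ and a single label. Let $\mathcal T$ contain each given triple, written as a tuple of singletons. Let $\mathcal T'$ come in the same way from an arbitrary partition of $V$ into triples. Then (∗) expresses the existence of an exact cover.

Each triple of $\mathcal T'$ contributes four edges, and automorphisms of $K(\mathcal T')$ permute the triples arbitrarily. A subhypergraph is thus determined up to isomorphism by how often each of the 16 subsets of four edges is selected. Hence $N\le(m+1)^{16}$.

(b) Given a clique instance, number the vertices of each class by $1,\dots,\nu$. Let $V=\{1,\dots,\kappa\}\times\{1,\dots,2\nu\}$, ordered lexicographically, and give $(i,u)$ the label $(i,u\bmod\nu)$. For $1\le x\le\nu$, put
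$$I_{i,x}=\{(i,x),\dots,(i,x+\nu-1)\}.$$
Let $\mathcal T$ contain $(I_{i,x},I_{j,y})$ whenever $i<j$ and vertex $x$ of class $i$ is adjacent to vertex $y$ of class $j$. Let $\mathcal T'$ contain $(I_{i,1},I_{j,1})$ for all $i<j$.

A permutation as in (∗) maps each $I_{i,1}$ to some $I_{i,x_i}$, and the $x_i$ form a clique. Conversely, given a clique, exchange $(i,u)$ and $(i,u+\nu)$ for all $u<x_i$. No label occurs more than twice in an edge, and $N\le2^{3\kappa^2}$. An output-polynomial algorithm would therefore put Multicolored Clique in FPT.

(c) Let $\rho$ be least with $\rho!\ge\nu$, and choose distinct permutations $\pi_1,\dots,\pi_\nu$ of $\{1,\dots,\rho\}$. Let $V=\{1,\dots,\kappa\}\times\{1,\dots,\rho\}$, with one label for each value of the first coordinate. Proceed as in (b), replacing $I_{i,x}$ by the sequence of singletons $\{(i,\pi_x(1))\},\dots,\{(i,\pi_x(\rho))\}$. Again (∗) expresses the existence of a clique.

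Fix $\kappa$. The rank is $r=(\kappa+2)\rho$, so $r\log r=O(\log\nu)$. The hypergraph $K(\mathcal T')$ has $O(\rho)=o(\log\nu)$ edges, so $N=\nu^{o(1)}$. Finally, $n\le\nu^{2+o(1)}$. Running time $2^{o(r\log r)}(n+N)^d$ would solve Multicolored Clique in time $O(\nu^{2d+1})$ for every fixed $\kappa$. □

### 4.2 A Level-Wise Algorithm

A separator of a transaction may contain many vertices. If it lies in a few atoms *occupied by the embedding*, however, then a few local maps determine its preimage in the pattern. The following decompositions keep all separators of this kind.

A *scheme of width $k\ge1$* for a structure $G$ is a rooted directed acyclic graph. Each node carries a pair $(R,\mathcal X)$, where $R\subseteq G$ and $\mathcal X$ is a family of at most $k$ subsets of $V(G)$, called *patches*. We write $X=\bigcup\mathcal X$, and add the node as a subscript when needed. The root carries $(G,\emptyset)$. Each node has one of four types.

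- **Leaf:** there are no children, and $|R|\le1$.
- **Split:** there are two children $(R_1,\mathcal X)$ and $(R_2,\mathcal X)$, where $R$ is the disjoint union of $R_1$ and $R_2$, and $V(R_1)\cap V(R_2)\subseteq X$.
- **Release:** there is one child $(R,\mathcal X')$. Every patch of $\mathcal X'$ is contained in a patch of $\mathcal X$, and $V(R)\cap X\subseteq X'$.
- **Choice:** the children are $(R_i,\mathcal X\cup\mathcal Y_i)$ with $R_i\subseteq R$. For every $U\subseteq R$ there is an $i$ such that $U\subseteq R_i$ and each member of $\mathcal Y_i$ lies in a single atom of $U$.

The *size* of a scheme is its number of nodes and arcs.

**Theorem 3.** *Suppose the transactions are given with schemes of width $k$ and total size $\sigma$. Then the frequent connected structures can be listed with delay $\sigma^{O(1)}n^{O(k)}$. The same holds for all nonempty frequent structures, connected or not.*

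The proof has to remove duplicates, generate candidates, and test frequency. We treat these tasks in turn.

**Removing Duplicates.** Call $G$ *$k$-separable* if for all $W\subseteq U\subseteq G$ there is a $T\subseteq U$ with $|T|\le k$ such that every $V(T)$-component of $U$ contains at most $\max(1,|W|/2)$ atoms of $W$. This property passes to substructures. Adding one atom gives a $(k+1)$-separable structure, since the new atom can be added to $T$ whenever it lies in $U$.

**Lemma 4.** *A structure with a scheme of width $k$ is $k$-separable.*

*Proof.* We may assume $|W|\ge2$. Walk down from the root, maintaining at the current node $q$ a set $U_q\subseteq U\cap R_q$ such that

1. $U_q$ contains more than half of $W$,
2. $V(U_q)\cap V(U\setminus U_q)\subseteq X_q$, and
3. every patch lies in an atom of $U$.

Start with the set $U$. At a release node keep the set. At a choice node keep it and move to the child provided for it by the definition. At a split node continue with $U_q\cap R_1$ or $U_q\cap R_2$ if one of them satisfies 1. Each step preserves 2 and 3.

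By 1, the walk never reaches a leaf, so it stops at a split node. The sets $U_q\cap R_1$, $U_q\cap R_2$, and $U\setminus U_q$ each contain at most half of $W$, and any two of them share only vertices of $X_q$. By 3, some $T\subseteq U$ with $|T|\le k$ covers $X_q$. This $T$ is as required. □

In the next lemma, some vertices may be named *constants*, which isomorphisms must fix. The recursion follows the one used for hypertree decompositions [14].

**Lemma 5.** *For a $k$-separable structure $P$ with constants, one can compute in time $\|P\|^{O(k)}$ a string, such that two structures receive the same string if and only if they are isomorphic.*

*Proof.* A *frame* is a concatenation of at most $3k+2$ orderings of atoms of $P$. We also use a frame to denote its set of vertices. For a frame $\bar x$ and an $\bar x$-component $C$, define $\mathrm{code}(\bar x,C)$ by induction on $|V(C)\setminus\bar x|$.

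If $V(C)\subseteq\bar x$, then $C$ is a single atom. Its code consists of its label and the sorted list of its orderings. Here each vertex is described by all its positions in $\bar x$ and, if it is a constant, by its name.

Otherwise, consider every frame $\bar y$ that contains $V(C)\cap\bar x$ and at least one further vertex of $C$. Then $C$ is a union of $\bar y$-components $C'$, each with $|V(C')\setminus\bar y|<|V(C)\setminus\bar x|$. If all their codes are defined, form the string consisting of the set $\{(i,j):x_i=y_j\}$ and the sorted list of the strings $\mathrm{code}(\bar y,C')$. Let $\mathrm{code}(\bar x,C)$ be the least string so obtained. If there is none, the code is undefined.

The definition is invariant under isomorphism. Conversely, a code determines $C$ up to isomorphism, together with the positions of its vertices in $\bar x$. To see this, reconstruct the components $C'$ by induction, glue them along their positions in $\bar y$, and use the recorded pairs $(i,j)$.

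We show by induction that the code is defined whenever $V(C)\cap\bar x$ is covered by a set $S\subseteq P$ of at most $2k+1$ atoms. Suppose $V(C)\not\subseteq\bar x$, and choose $a\in C$ with a vertex outside $\bar x$. Apply separability to $W=S+a$ and $U=P$ to obtain $T$. Let $\bar y$ list one ordering of each atom of $W\cup T$. Each $\bar y$-component $C'\subseteq C$ lies in a $V(T)$-component $D$. An atom of $W$ that meets $C'$ outside $V(T)$ also lies in $D$. Hence $V(C')\cap\bar y$ is covered by $T\cup(W\cap D)$, which has at most $2k+1$ atoms, and the induction applies.

In particular, the codes for the empty frame are defined. Their sorted list is the required string. There are $\|P\|^{O(k)}$ frames. The recursion tree of a code has depth at most $|V(P)|$ and at most $|P|$ leaves, so codes have polynomial length. Dynamic programming gives the time bound. □

**Generating Candidates.** The next lemma shows that only polynomially many attachments of a new atom need to be tried.

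**Lemma 6.** *Every connected $k$-separable structure $H$ with at least two atoms has an atom $a$ such that $H-a$ is connected and $V(a)\cap V(H-a)$ is covered by at most $3k+1$ atoms of $H-a$.*

*Proof.* Consider the intersection graph of the atoms. Let $B$ be an end block and $c$ its cut node. If there is no cut node, let $B=H$ and choose $c$ arbitrarily. Every atom of $B-c$ meets only atoms of $B$, and deleting it leaves $H$ connected.

Choose a minimal nonempty $C\subseteq B-c$ for which $V(C)\cap V(B\setminus C)$ is covered by some $S\subseteq B\setminus C$ with $|S|\le2k+1$. Such a set exists because $B-c$ qualifies. Take $a\in C$, and apply separability to $W=S+a$ and $U=B$ to obtain $T$.

Suppose some atom of $C$ is outside $T+a$. Let $D$ be its $V(T)$-component in $B$, and put $C'=(C\cap D)\setminus(T+a)$. Consider a vertex $v\notin V(T)$ shared by $C'$ and an atom $b\in B\setminus C'$. Then $b\in D\setminus T$. If $b\in C$, it follows that $b=a$. If $b\notin C$, then $v$ lies in an atom of $S$, and that atom belongs to $D$. Thus $T\cup(W\cap D)$ covers $V(C')\cap V(B\setminus C')$. This set is disjoint from $C'$ and has at most $2k+1$ atoms, contradicting minimality.

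Therefore $C\subseteq T+a$, and $S\cup(T-a)$ is the required cover for $a$. □

For a frequent connected $H_0$, define $\mathrm{Ext}(H_0)$ as follows. Choose a transaction $G$, an atom $a\in G$, and at most $3k+1$ local maps from $G$ to $H_0$. If their restrictions to $V(a)$ combine to a nonempty injective partial map $\mu$, extend $\mu$ to $V(a)$ using distinct new vertices. If $\mu(a)\notin H_0$, put $H_0+\mu(a)$ into $\mathrm{Ext}(H_0)$.

This produces $n^{O(k)}$ connected, $(k+1)$-separable structures of size at most $2n$. By Lemmas 4 and 6, every frequent connected structure with at least two atoms arises in this way, up to isomorphism, from one with one atom fewer. The local maps needed are the restrictions of the inverse of an embedding to the images of the covering atoms.

**Testing Frequency.** Fix a transaction $G$ and a node $q$ of its scheme. A *$q$-piece* is a structure whose vertices are either constants from $X_q$ or *variables*, which are not vertices of $G$. Put $f_q(P)=1$ if $P$ has an embedding into $R_q$ that fixes the constants and maps the variables outside $X_q$. Otherwise put $f_q(P)=0$. At the root, this is the test $P\preccurlyeq G$.

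We attach to $(q,P)$ a *record* that contains $f_q(P)$ and depends only on $q$ and the isomorphism class of $P$. It is computed from other records as follows.

*Leaf.* The empty piece has value 1, and a piece with more than one atom has value 0. For a single atom, try the inverses of all local maps.

*Release.* If $P$ contains a constant from $X\setminus X'$, its value is 0, since that vertex is not in $V(R)$. Otherwise its value is the same as at the child, since $V(R)\setminus X=V(R)\setminus X'$.

*Choice.* Let $q_i$ be a child and $X_i$ the union of its patches. A *naming* is an injective map $\eta$ on $X_i$ that fixes $X$, sends $X_i\setminus X$ to variables of $P$, and agrees on each $Y\in\mathcal Y_i$ with some local map from $G$ to $P$. Let $P^\eta$ result from replacing each variable $\eta(y)$ by the constant $y$. Then
$$f_q(P)=\max_{i,\eta}f_{q_i}(P^\eta),$$
where the maximum of the empty set is 0.

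Indeed, an embedding of $P^\eta$ gives one of $P$. Conversely, let $\varphi$ witness $f_q(P)=1$, and take the child provided for $U=\varphi(P)$. Extend the identity on $X$ by $\varphi^{-1}$ on $X_i\setminus X$. Since only constants are mapped into $X$, the resulting map $\eta$ agrees with $\varphi^{-1}$ on each $Y\in\mathcal Y_i$. It is therefore a naming, and $\varphi$ shows that $f_{q_i}(P^\eta)=1$. For pieces of size $O(n)$, there are $n^{O(k)}$ namings per child.

*Split.* Let $f_1,f_2$ be the functions at the children. A *part* of $P$ is a union of its $X$-components. An embedding witnessing $f_q(P)=1$ maps each $X$-component entirely into $R_1$ or entirely into $R_2$. Conversely, embeddings of complementary parts into $R_1$ and $R_2$ combine injectively, because $R_1$ and $R_2$ share no vertex outside $X$. Hence $f_q(P)=1$ exactly when $f_1(Q)f_2(P\setminus Q)=1$ for some part $Q$.

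There may be exponentially many parts, so we evaluate this condition indirectly. Let $c(Q)$ be the number of $X$-components of $Q$, and put $p=c(P)$. For a function $g$ on pieces and integers $j,s\ge0$, define the following sums over parts of $P$:
$$g^{[j]}(P)=\sum_{c(Q)=j}g(Q),\qquad h_s(P)=\sum_{\substack{Q_1\cup Q_2=P\\ c(Q_1)+c(Q_2)=s}}f_1(Q_1)f_2(Q_2).$$
For $s=p$ the two parts must be disjoint. Thus $f_q(P)=1$ if and only if $h_p(P)>0$.

We have $g^{[p]}(P)=g(P)$, and $g^{[j]}(P)=0$ for $j>p$. A part with $j<p$ components omits $p-j$ components, so
$$(p-j)\,g^{[j]}(P)=\sum_C g^{[j]}(P\setminus C),\tag{1}$$
where $C$ ranges over the $X$-components of $P$. Grouping pairs of parts by their union gives
$$h_s(P)=\sum_{i=0}^{s}f_1^{[i]}(P)\,f_2^{[s-i]}(P)-\sum_{j<p}h_s^{[j]}(P).\tag{2}$$

The record at a split node additionally stores $f_1^{[j]}(P)$, $f_2^{[j]}(P)$, and $h_s^{[j]}(P)$ for $j\le p$ and $s\le2p$. These integers lie between 0 and $4^p$, and the values outside this index range vanish. Equation (1) gives all entries with $j<p$ from the records of the $p$ pieces $P\setminus C$ at $q$. The records of $P$ at the children give $f_1^{[p]}(P)$ and $f_2^{[p]}(P)$. Equation (2) gives the remaining entries.

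Every request goes either to a child or to a smaller piece at the same node, so the recursion terminates. It remains to bound the number of different records it requests.

Say that a $q$-piece $P$ *occurs* in $H$ if there is an injection $\psi:X_q\cup V(P)\to V(H)$ such that

(i) $\psi(P)$ is a union of $\psi(X_q)$-components of $H$, and

(ii) on each nonempty patch of $q$, $\psi$ agrees with a local map from $G$ to $H$.

The occurrence is *large* if $\psi(P)$ omits at most $2k$ of these components.

**Lemma 7.** *Every piece requested while evaluating $H$ at the root occurs in $H$.*

*Proof.* This holds at the root. At a split node, the patches are unchanged and only whole components are removed.

At a release node, a request is made only if all constants of $P$ lie in $X'$. Then $\psi(P)$ meets the rest of $H$ only in $\psi(X')$, so the restriction of $\psi$ satisfies (i). It satisfies (ii) because patches only shrink.

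At a choice node, use $\psi\circ\eta$ on $X_i$ and $\psi$ on the remaining variables. The image of the piece is unchanged and the image of the constants grows, which preserves (i). A local map into $P$ followed by $\psi$ is a local map into $H$, which gives (ii) for the new patches. □

**Lemma 8.** *If a nonempty $q$-piece occurs in a connected structure $H$, then it has a large occurrence in some connected $H'\subseteq H$. For fixed $q$ and $H'$ with $\|H'\|\le2n$, only $n^{O(k)}$ nonisomorphic $q$-pieces have a large occurrence in $H'$.*

*Proof.* Put $Z=\psi(X_q)$. If $Z$ is empty, then $\psi(P)=H$ and we take $H'=H$. Otherwise every $Z$-component of $H$ is connected and contains a vertex of $Z$.

By (ii), at most $k$ atoms of $H$ supply the local maps, and they cover $Z$. Let $H_1$ be the union of the $Z$-components containing these atoms. It has at most $k$ connected components. If it is disconnected, some $Z$-component of $H$ meets two of them, because $H$ is connected and distinct $Z$-components meet only in $Z\subseteq V(H_1)$. Adding at most $k-1$ such components makes $H_1$ connected. Now $H'=H_1\cup\psi(P)$ is connected, and $\psi$ is a large occurrence in $H'$.

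For the second statement, the piece is determined up to isomorphism by at most $k$ local maps and at most $2k$ omitted components. This gives at most $(2n^2)^k(2n+1)^{2k}$ possibilities. □

Algorithm 1 combines the three parts. All records are kept throughout the run in a trie, indexed by the node and the string from Lemma 5. The same strings are used for the isomorphism tests in lines 4 and 5.

**Algorithm 1.** Mining with Schemes

```
Require: a database D, a scheme for each transaction, a threshold t
Ensure:  the frequent connected structures, up to isomorphism
 1: C := { {a} : a is an atom of a transaction };  L_0 := ∅;  m := 1
 2: while C ≠ ∅ do
 3:    L_m := ∅
 4:    forall H in C not isomorphic to an earlier member of C do
 5:       if every connected H − a has an isomorphic copy in L_(m−1) then
 6:          evaluate H at the root of every scheme, reusing stored records
 7:          if at least t values equal 1 then
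 8:             add H to L_m and to the output queue
 9:    C := the union of Ext(H) over all H in L_m
10:    m := m + 1
```

*Proof of Theorem 3.* By the properties of $\mathrm{Ext}$ and induction, $L_m$ contains exactly one copy of each frequent connected structure with $m$ atoms. Lemma 5 applies with $k+1$ to all candidates and their substructures, and hence, by Lemma 7, to all requested pieces.

Consider any moment at which $F$ frequent patterns have been found. At most $(F+1)n^{O(k)}$ candidates have been generated. Suppose a candidate $H$ has reached line 6. Every proper connected substructure of $H$ can be grown, one atom at a time, to a connected structure $H-a$. By line 5 it is therefore frequent, and it was found at an earlier level.

By Lemmas 7 and 8, every nonempty piece requested so far thus has a large occurrence in a candidate already generated or a pattern already found. Hence at most $(F+1)\sigma n^{O(k)}$ different records have been requested. Each is computed once, at cost $\sigma^{O(1)}n^{O(k)}$ including its lookups. The time spent so far is consequently at most $(F+1)\Delta$, for a bound $\Delta=\sigma^{O(1)}n^{O(k)}$ that can be computed in advance.

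We now buffer the output in the standard way (see [8]). If the algorithm is still running after $j\Delta+1$ steps, it has found at least $j$ patterns, and we print the $j$th one from the queue. On termination we print the rest. The delay is $\sigma^{O(1)}n^{O(k)}$.

To include disconnected patterns, add one new vertex $*$ to all atoms, at the front of every ordering. This preserves and reflects embeddings, and it makes every nonempty substructure connected. Add the patch $\{*\}$ to every node of the scheme. Above the old root place a choice node whose other child is the leaf $(\emptyset,\emptyset)$. The result is a scheme of width $k+1$ for the modified transaction. □

### 4.3 Tractable Cases

We now construct schemes of constant width and polynomial size.

**β-Acyclic Structures.** We use the theorem of Brouwer and Kolen [6] (see also [4]): every nonempty β-acyclic hypergraph has a vertex whose incident edges form a chain under inclusion.

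**Theorem 9.** *Every β-acyclic structure with $m$ atoms has a scheme of width 2 and size $O(m^3)$, computable in polynomial time.*

*Proof.* The definition of a β-cycle is symmetric in vertices and edges, so the dual hypergraph is also β-acyclic. Applying the Brouwer–Kolen theorem to the dual gives an atom $a$ for which the sets $\{b:v\in V(b)\}$, $v\in V(a)$, form a chain. Equivalently, the intersections $V(a)\cap V(b)$, $b\in G$, form a chain. By repeatedly removing such an atom and placing it last among those remaining, we order the atoms as $a_1,\dots,a_m$ so that
$$\text{for every } j,\text{ the sets } V(a_j)\cap V(a_i),\ i<j,\text{ form a chain.}\tag{3}$$

Put $G_j=\{a_j,\dots,a_m\}$. For $X\in\{\emptyset,V(a_1),\dots,V(a_{j-1})\}$, let $R(j,X)$ be the $X$-component of $G_j$ containing $a_j$. We claim that
$$V(R(j,X))\cap X\subseteq V(a_j).\tag{4}$$

Suppose a vertex $x\in X=V(a_i)$ violates (4). Take a shortest sequence $b_0,\dots,b_p=a_j$ in $R(j,X)$ such that $x\in V(b_0)$ and consecutive atoms share a vertex outside $X$. Then $p\ge1$, and only $b_0$ contains $x$. Let $b_l$ be the member that comes last in the order $a_1,\dots,a_m$. Since $a_j$ is first in $G_j$, we have $l<p$.

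- If $l=0$, then $V(b_0)\cap X$ and $V(b_0)\cap V(b_1)$ are comparable by (3). But only the first contains $x$, and only the second contains a vertex outside $X$.
- If $l>0$, the intersections of $b_l$ with $b_{l-1}$ and with $b_{l+1}$ are comparable by (3). Then $b_{l-1}$ and $b_{l+1}$ share a vertex outside $X$, and the sequence can be shortened.

Both cases are impossible, which proves (4).

Create a node $q(j,X)$ carrying $(R,\{X\})$, where $R=R(j,X)$ and empty patches are omitted. Make it a choice node with children
$$(R-a_j,\{X\})\quad\text{and}\quad(R,\{X,V(a_j)\}).$$
The first child serves the sets $U$ that avoid $a_j$, and the second serves those that contain it. By (4), the second can be made a release node with child $(R,\{V(a_j)\})$.

Using $O(m)$ splits, break $(R-a_j,\{X\})$ into its $X$-components and $(R,\{V(a_j)\})$ into its $V(a_j)$-components. If $R-a_j$ is empty, its node is a leaf. The component $\{a_j\}$ is also a leaf.

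Each $X$-component of $R-a_j$ is an $X$-component of $G_{j+1}$. It therefore equals $R(j',X)$, where $j'>j$ is its least index. By (4), atoms of $G_{j+1}\setminus R$ meet $R$ only inside $V(a_j)$. Hence each $V(a_j)$-component of $R$ other than $\{a_j\}$ is a $V(a_j)$-component of $G_{j+1}$, and equals $R(j',V(a_j))$ for some $j'>j$. We use the nodes $q(j',\cdot)$ for these components. Since the index increases, the graph is acyclic.

Finally, split the root $(G,\emptyset)$ into its connected components, which are nodes $q(j,\emptyset)$, and discard unreachable nodes. There are $O(m^2)$ nodes $q(j,X)$, each contributing $O(m)$ further nodes and arcs. □

Theorems 3 and 9 give the main result.

**Corollary 10.** *The following statements hold both for connected and for arbitrary patterns.*

*(a) Frequent substructures of β-acyclic relational structures of unbounded arity can be listed with polynomial delay.*

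*(b) Frequent subhypergraphs of β-acyclic hypergraphs can be listed with delay $(sn)^{O(1)}$, where $s=\max_E s(E)$. In particular, the delay is polynomial if no label is repeated within a hyperedge, and it is $r^{O(r)}n^{O(1)}$ for rank $r$ and arbitrary labels.*

*Proof.* The representations of Section 2 use one ordering per fact and $s(E)\le r!$ orderings per hyperedge. □

**Structures of Bounded Mim-Width.** A *layout* of $G$ is a rooted binary tree whose leaves are the vertices and the atoms of $G$. Let $V_z$ and $G_z$ be the vertices and atoms below a tree node $z$. The layout has *mim-width* at most $w$ if, for each $z$, the graph of incidences between $V_z\cup G_z$ and its complement has no induced matching with more than $w$ edges. The covering argument below is the standard one for this parameter [9,20].

**Theorem 11.** *Given layouts of mim-width at most $w\ge1$ for the transactions, frequent substructures can be listed with delay $n^{O(w)}$.*

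*Proof.* In a minimal cover of a vertex set, each atom covers a vertex of the set that no other atom of the cover contains. For the two sets below, these pairs form an induced matching across the cut. Thus:

- for $U\subseteq G_z$, at most $w$ atoms of $U$ cover $V(U)\setminus V_z$;
- for $U\subseteq G\setminus G_z$, at most $w$ atoms of $U$ cover $V(U)\cap V_z$.

For $A\subseteq G_z$ and $B\subseteq G\setminus G_z$, each of size at most $w$, create a node $q(z,A,B)$ with
$$R=R(z,A)=\{a\in G_z:V(a)\setminus V_z\subseteq V(A)\}.$$
Its patches are $V(a)\setminus V_z$ for $a\in A$, and $V(b)\cap V_z$ for $b\in B$. The root of the layout, with $A=B=\emptyset$, gives the root of the scheme. Leaves of the layout give leaves of the scheme.

Let $z$ have children $1$ and $2$. Make $q(z,A,B)$ a choice node with one child for each pair of sets $A_i\subseteq R\cap G_i$ of size at most $w$. This child carries $R(1,A_1)\cup R(2,A_2)$, which is contained in $R$ because $A_i\subseteq R$. Its additional patches are $V(a)\setminus V_i$ for $a\in A_i$. The first covering property, applied to $U\cap G_i$, verifies the choice condition.

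Split this child into $R(1,A_1)$ and $R(2,A_2)$. A shared vertex is outside $V_1$ or outside $V_2$, so it lies in an additional patch.

By the second covering property, some $B_1\subseteq B\cup A_2$ of size at most $w$ covers $V(B\cup A_2)\cap V_1$. Release the first half to $q(1,A_1,B_1)$. Each patch of that node lies in a current patch. To verify the other release condition, consider a vertex of $R(1,A_1)$ in a current patch. If it is outside $V_1$, then $A_1$ covers it. If it is inside $V_1$, its patch comes from $B\cup A_2$, so $B_1$ covers it. The second half is symmetric.

The scheme has width $4w$ and is constructed in time $n^{O(w)}$, so Theorem 3 applies. □

For graphs of bounded tree-width, the layouts need not be supplied. Their incidence graphs have bounded tree-width, and rank-width is at most tree-width plus one [18]. For fixed $w$, a graph of rank-width at most $w$ has a layout, computable in polynomial time, whose cut matrices have rank at most $3w+1$ [19]. An induced matching across a cut gives an identity submatrix, so this layout has bounded mim-width. The mining problem of [16] can therefore be solved with polynomial delay.

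## 5 Conclusion and Further Research

Frequent patterns in β-acyclic relational data can be listed with polynomial delay at every arity. For β-acyclic hypergraphs, the remaining obstacle is the freedom to permute equally labeled vertices within a hyperedge. Under ETH, its worst-case cost at rank $r$ is $2^{\Theta(r\log r)}$. In particular, unless P = NP, mining β-acyclic hypergraphs is not polynomially reducible, in the sense of [15], to mining β-acyclic relational structures.

Three questions are not answered here.

(i) Algorithm 1 keeps all its records, so its memory grows with the output. Can polynomial delay be achieved in polynomial space?

(ii) Which classes of hypergraphs have schemes of constant width and polynomial size? Lemma 4 gives a necessary condition.

(iii) We have neither optimized the exponents nor implemented the algorithm. How small can the delay be made for β-acyclic transactions?
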